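# Deterministic Team Problems with Signaling Are EXPSPACE-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the computational complexity of deterministic linear quadratic team problems in which some players' decisions enter other players' measurements. Gattami showed that such a problem reduces to a semidefinite program when the decisions are weighted heavily enough. We show that without this assumption, approximating the value within any constant factor is EXPSPACE-complete. It is equally hard to tell a team in which linear decisions are optimal from one in which they lose a large factor. We also show that, for a certain fixed number of players and fixed dimensions, no algorithm decides whether linear decisions are optimal. Both results hold for two-stage teams with a three-dimensional state of nature, one quadratic cost and no constraints.

## Notation

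| Symbol | Meaning |
|---|---|
| $\lVert\cdot\rVert$ | Euclidean norm, or the operator norm it induces |
| $e_k$ | The $k$th unit vector of $\mathbb R^3$ |
| $\Pi_Z$ | Orthogonal projection onto $Z^\perp$, for a vector or subspace $Z$ |
| $x_a$ | Block $a$ of a vector $x\in(\mathbb R^3)^V$ |
| $[w]_a$ | The vector with $w$ in block $a$ and zero in all other blocks |
| $J$ | The map $(w_1,w_2,w_3)\mapsto(w_2,w_1,w_3)$ |
| poly | A polynomial in the binary length of the input |

## I. Introduction

In a team problem, several players minimize a common cost, each acting on a private measurement. Radner [2] proved that linear decisions are optimal when the cost is convex quadratic, nature is Gaussian and the measurements do not depend on the decisions. Witsenhausen [3] showed that this fails once one player can signal to another.

The worst-case formulation, which minimizes the ratio of cost to disturbance energy, has appeared to be much better behaved. Rotkowitz [4] proved that linear decisions are optimal in this version of Witsenhausen's example. Gattami, Bernhardsson and Rantzer [5] proved the same for teams without signaling, and additional convex constraints are considered in [6]. The closest work is that of Gattami [1]. He allows arbitrary signaling and obtains optimal linear decisions from a linear matrix inequality, provided that the weight on the decisions is large enough. Grover and Sahai [7] discuss an argument of Doyle that the difficulty of signaling may be an artifact of the stochastic criterion. They answer it with quantization strategies under other criteria. Whether the worst-case ratio is tractable in general is not settled by these works.

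Hardness is known in other models. A discrete version of Witsenhausen's problem is NP-complete [8], some structured linear design problems are NP-hard [9], and finite-horizon decentralized Markov decision problems are NEXP-complete [10]. Undecidability is known for decentralized discrete-event systems [11] and for Gaussian network capacity [12], where histories or block lengths are unbounded.

We will show that the problem of [1] is intractable, even though every player acts only once. The ratio criterion is invariant under scaling, so a strategy must work at all amplitudes. The logarithm of the amplitude can then serve as the time axis of a computation.

## II. Main Results

Theorem 1 shows that a two-stage team can be forced to solve a coloring problem on $\mathbb R^3$ in order to beat linear decisions. We draw two consequences.

Theorem 2 shows that the value of a team can be approximated in exponential space, and that approximation within any constant factor is EXPSPACE-hard. By the space hierarchy theorem, this excludes polynomial time and even polynomial space, without any complexity conjecture.

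Theorem 3 shows that optimality of linear decisions is undecidable for teams of one fixed size. Thus the sufficient condition of [1] cannot be completed to an effective necessary and sufficient one.

The tools we borrow are stability of the Cauchy equation in the manner of Hyers [13], Lipschitz extension [14], the encoding of computations by tiles [15], and Higman's embedding theorem [16].

## III. Deterministic Team Problems and Colorings

Following [1], let

$$y_i=\sum_{j=1}^N D_{ij}u_j+E_iw+v_i,\qquad u_i=\mu_i(y_i),\qquad i=1,\dots,N.$$

The cost $L(w,u)$ is a positive semidefinite quadratic form whose block $Q_{uu}$ is positive definite. All data are rational. The players act in order, so $D_{ij}=0$ for $j\ge i$. The team is *two-stage* if only $u_1$ enters the measurements.

The *gain* $\gamma(\mu)$ is the least $\gamma$ such that

$$L(w,u)\le\gamma(\|w\|^2+\|v\|^2)\quad\text{for all }w,v. \tag{1}$$

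Excluding $w=0$, as in [1], changes nothing, since we may let $w\to0$ with $y$ fixed. Let $\gamma^\star$ be the infimum of the gain over all strategies, and $\gamma_{\rm lin}$ the infimum over linear ones. The assumption in [1] is $\gamma^\star\le\bar\gamma:=\inf_{Du\ne0}u^TQ_{uu}u/\|Du\|^2$. We do not make it.

If the gain is finite, then $w=0$, $v=0$ gives $\mu_i(0)=0$. Taking only $v_i$ nonzero then gives

$$\|\mu_i(y_i)\|^2\le \gamma(\mu)\,\|y_i\|^2/\lambda_{\min}(Q_{uu}). \tag{2}$$

Fix an integer $\kappa\ge100$. A *coloring problem* consists of a finite set $S$ of colors, a reflexive and symmetric adjacency relation on $S$, a rational tolerance $\rho>0$, and a finite list of *rules* $(s,s',M,P)$. Here $s,s'\in S$, and $M,P$ are rational $3\times3$ matrices with $\rho\|M^{-1}\|\le1$. The *domain* of a rule is $\{w:\|Pw\|\le\|w\|\}$. Its *enlarged domain* is $\{w:\|Pw\|\le2\kappa\|w\|\}$.

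A coloring $\chi:\mathbb R^3\setminus\{0\}\to S$ is *coherent* if, for some $\delta>0$, the colors $\chi(w)$ and $\chi(w')$ are adjacent whenever $\|w-w'\|\le\delta\|w\|$. A coherent coloring is

- a *weak solution* if, for each rule, $(\chi(w),\chi(Mw))\ne(s,s')$ whenever $w$ is in the domain and the lines through $w$ and $Mw$ form an angle of at least $45^\circ$;
- a *strong solution* if, for each rule, $(\chi(w),\chi(w'))\ne(s,s')$ whenever $w$ is in the enlarged domain and $\|w'-Mw\|\le\rho\|w\|$.

**Theorem 1.** *From a coloring problem one can compute two-stage teams $\mathcal T$ and $\mathcal T'$ with $w\in\mathbb R^3$, each satisfying the following.*

*(i) $\gamma_{\rm lin}=1$, and this is attained by $\mu=0$.*

*(ii) If $\gamma^\star<1$, there is a weak solution.*

*(iii) If there is a strong solution, then $\gamma^\star<1$. If in addition all colors are adjacent, then $\mathcal T$ has $\gamma^\star\le1/\kappa$.*

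*The team $\mathcal T$ is computed in polynomial time. The number of players and the dimensions of $\mathcal T'$ do not depend on $\rho$ or on the entries of the matrices $M,P$.*

*Proof.* **Construction.** Let $\mathcal N$ consist of the nonzero integer vectors in $[-\kappa^3,\kappa^3]^3$. Every $w$ satisfies $\|\Pi_zw\|\le\kappa^{-3}\|w\|$ for some $z\in\mathcal N$. A *label* is a pair $a=(z,s)\in V:=\mathcal N\times S$, with direction $z$ and color $s$. Write $\Pi_a=\Pi_z$.

Let $H$ be an integer bounding $\kappa$, $|V|$, $1/\rho$ and all $\|M\|,\|P\|$. Put

$$\tau=H^{-13},\qquad \theta=\begin{cases}H^{-7}&\text{for }\mathcal T,\\ \kappa^{-4}|V|^{-2}&\text{for }\mathcal T',\end{cases}\qquad \epsilon=\frac{\theta}{32\kappa^2|V|}\ge H^{-11}.$$

Choose a set $\mathcal R$ of rationals that approximates every real number of modulus between $\epsilon/(8\kappa^2)$ and $8\kappa^2/\epsilon$ with relative error at most $1/(4\kappa)$. It suffices to take $O(\kappa\log(\kappa/\epsilon))$ numbers $\pm i2^k$ with $4\kappa\le i<8\kappa$.

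A *test* is a pair of matrices $(A,B)$. We display it as an inequality $\|B\xi\|\le\|A(\omega,\xi)\|$ in the variables $\omega\in\mathbb R^3$ and $\xi\in(\mathbb R^3)^V$. Below, $(X_1,X_2,X_3)$ ranges over all triples of scalar coordinates of $\xi$ taken from three different blocks.

**T1.** For $d\in\{e_1,e_2,e_3,e_1-e_2,e_1-e_3\}$:
$$\Big|d^T\sum_a\xi_a\Big|\le\kappa|d^T\omega|.$$

**T2.** For $r,r'\in\mathcal R$:
$$|X_1|\le\kappa\|(X_1-rX_2,\;X_1-r'X_3)\|.$$

**T3.** For each rule and all labels $a\ne b$ with colors $s,s'$:
$$\|\xi_a\|\le\big\|\big(\tfrac12P\xi_a,\;\tfrac\kappa\rho(M\xi_a+\xi_b)\big)\big\|.$$

**T4.** For all labels $a,b$ with nonadjacent colors:
$$\|\xi_a\|\le\|(\omega,\;\kappa(\xi_a+\xi_b))\|.$$

**T5.** In $\mathcal T'$ only, for both signs:
$$|X_1+\kappa X_2|\le(1+\tau)\|(X_1+\kappa X_2\pm X_3,\;X_1-\kappa X_2)\|.$$

Number the tests $(A_j,B_j)$, $j=3,\dots,N$. Let $A$ be the matrix obtained by stacking the $A_j$, and take an integer $W\ge\max(\kappa,\|A\|)/\tau$.

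Player 1 chooses $u_1=x\in(\mathbb R^3)^V$, player 2 estimates $w$, and player $j\ge3$ carries out test $j$:

$$y_1=W^2w+v_1,\qquad y_2=\kappa\sum_ax_a+v_2,\qquad y_j=WA_j(w,x)+v_j,$$

$$L=\|w-u_2\|^2+\kappa^{-2}\|x\|^2+\kappa^4\sum_a\|\Pi_ax_a\|^2+\sum_{j\ge3}\|u_j-WB_jx\|^2 .$$

Clearly $Q_{uu}\succ0$ and $\gamma(0)=1$. The claims about running time and size follow from the construction.

**Proof of (iii).** Let $\chi$ be a strong solution. Give $w\neq0$ a label $a(w)$ of color $\chi(w)$ with $\|\Pi_{a(w)}w\|\le\kappa^{-3}\|w\|$. Put $f(w)=t[w]_{a(w)}$ and $f(0)=0$. Here $t=1$ if all colors are adjacent, and $t=\min(1,\delta/\kappa)$ otherwise.

Consider a difference $(\omega,\xi)=(w-w',f(w)-f(w'))$. We claim that

$$\|B_j\xi\|\le\Lambda\|A_j(\omega,\xi)\|\quad\text{for all }j, \tag{3}$$

with $\Lambda=1/\kappa$ for $\mathcal T$ and $\Lambda=1/(1+\tau)$ for $\mathcal T'$.

For T1 this holds because $\sum_a\xi_a=t\omega$. For T2 and T5 it holds because one of $X_1,X_2,X_3$ vanishes. For T3 and T4 it is immediate if $\xi_a=0$ or $\xi_b=0$. Otherwise, after exchanging the two points if necessary, they have labels $a,b$, and $(\xi_a,\xi_b)=t(w,-w')$. Then (3) follows for T3 from the definition of a strong solution, and for T4 from $\|\omega\|>\delta\|w\|$.

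Kirszbraun's theorem [14] extends a Lipschitz map between Euclidean spaces from any subset, with the same constant. By (3), there are therefore $\Lambda$-Lipschitz maps $\mu_j$ with

$$\mu_j(WA_j(w,f(w)))=WB_jf(w)\quad\text{for all }w.$$

Let player 1 apply $f$ to $\tilde w=y_1/W^2$, and let $u_2=ty_2/\kappa$. Then

$$w-u_2=(1-t^2)w-t(tv_1/W^2+v_2/\kappa).$$

By convexity, the first term of $L$ is at most $(1-t^2)\|w\|^2+2\kappa^{-2}(\|v_1\|^2+\|v_2\|^2)$. The next two terms total at most $2\kappa^{-2}t^2\|\tilde w\|^2$. With $v'=(v_3,\dots,v_N)$, the last term is at most

$$\Lambda^2(\|v'\|+\tau\|v_1\|)^2\le\Lambda^2(1+\tau)(\|v'\|^2+\tau\|v_1\|^2).$$

Hence

$$\gamma(\mu)\le\max\{1-t^2(1-4\kappa^{-2}),\ 8\kappa^{-2},\ \Lambda^2(1+\tau)\}.$$

This is less than $1$. It is at most $1/\kappa$ when $t=1$ and $\Lambda=1/\kappa$.

**Proof of (ii).** Let $\gamma=\gamma(\mu)<1$. Put $f(w)=\mu_1(W^2w)$ and $p(w)=\sum_af_a(w)$. Let nature choose $v_1=0$ and $v_2=-\kappa p(w)$, so that $u_2=0$. With all other noises zero, (1) gives

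$$\sqrt{1-\gamma}\,\|w\|\le\kappa\|p(w)\|,\qquad \|f(w)\|\le\kappa^2\|p(w)\|,\qquad \|\Pi_af_a(w)\|\le\|p(w)\|/\kappa. \tag{4}$$

Allowing one further noise $v_j$ gives, for every $y$,

$$\|\mu_j(y)-WB_jf(w)\|\le\|y-WA_j(w,f(w))\|+\kappa\|p(w)\|.$$

Apply this to both $w$ and $w'$, with $y=WA_j(w',f(w'))$. We obtain

$$\|B_j(f(w)-f(w'))\|\le\|A_j(w-w',f(w)-f(w'))\|+\tau(\|p(w)\|+\|p(w')\|). \tag{5}$$

Conditions (2), (4) and (5) are preserved when $f$ is replaced by $f(R\,\cdot)/R$. We may therefore normalize $\|w\|=1$ when considering a given point.

*Step 1: $p$ is close to a multiple of the identity.* For $R>0$, let $\Sigma$ be the supremum of $\|p\|$ on $[-R,R]^3$. By (2) and (4), $0<\Sigma<\infty$. Put $\eta=2\tau\Sigma$. On this cube, T1 and (5) show that $d^Tw=d^Tw'$ implies $|d^T(p(w)-p(w'))|\le\eta$.

Let $\phi(r)=p_1(r,r,r)$. Compare $w$ with $(w_k,w_k,w_k)$, and the latter point with $0$. This gives $|p_k(w)-\phi(w_k)|\le2\eta$. Comparing $(r,r',0)$ with $(r-r',0,0)$ then gives

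$$|\phi(r)-\phi(r')-\phi(r-r')|\le9\eta\qquad(|r|,|r'|,|r-r'|\le R).$$

Set $t_R=\phi(R)/R$, $\psi(r)=\phi(r)-t_Rr$ and $m=\sup_{[0,R]}|\psi|$. Doubling $r$ shows that $|\psi|\le(m+9\eta)/2$ on $[0,R/2]$. Since $\psi(R)=0$, passing to $R-r$ shows that $|\psi|\le(m+27\eta)/2$ on $[R/2,R]$. Thus $m\le27\eta$, and $|\psi|\le36\eta$ on $[-R,R]$.

It follows that $\|p(w)-t_Rw\|\le132\tau\Sigma$ on the cube. Consequently $\Sigma\le2|t_R|R$, so $t_R\ne0$, and

$$\|p(w)/t_R\|\le2R,\qquad \|p(w)/t_R-w\|\le300\tau R\qquad(\|w\|\le R). \tag{6}$$

*Step 2: one block dominates.* For $w\ne0$, let $a(w)$ index a largest block of $f(w)$. Define

$$e^*=\sup_{w\ne0}\ \max_{b\ne a(w)}\frac{\|f_b(w)\|}{\|p(w)\|}.$$

We show that $e^*\le\theta$. Put $g=f/t_1$.

First, a difference $\xi=g(w)-g(w')$ with $\|w\|,\|w'\|\le1$ has at most two blocks of norm at least $\epsilon$. Otherwise, choose coordinates $X_1,X_2,X_3$ of modulus at least $\epsilon/2$ from three such blocks. They have modulus at most $4\kappa^2$ by (4) and (6). Choose $r,r'\in\mathcal R$ approximating $X_1/X_2$ and $X_1/X_3$. Then T2 and (5) give $|X_1|\le\frac{\sqrt2}4|X_1|+4\tau$, which is false.

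Now suppose that $\|w\|=1$ and that two blocks $a,b$ of $g(w)$ have norm greater than $\theta/2$. Comparison with $g(0)=0$ shows that all its other blocks have norm less than $\epsilon$.

Take $w'$ orthogonal to the directions of $a$ and $b$, with length $r=\theta/(8\kappa^2)$. By (4) and (6), $\|g(w')\|\le\theta/4$. The component of $\sum_cg_c(w')$ along $w'$ is at least $3r/4$, and blocks $a,b$ contribute at most $2r/\kappa$ each. So some third block has norm at least $r/(2|V|)=2\epsilon$. Then $g(w)-g(w')$ has three blocks of norm at least $\epsilon$, a contradiction.

Since $\|p(w)/t_1\|\ge1/2$, this proves $e^*\le\theta$. With $\zeta=300\tau+4|V|e^*$, inequality (6) now yields

$$\|f(w)/t_R-[w]_{a(w)}\|\le\zeta R\qquad(0<\|w\|\le R). \tag{7}$$

Together with (4), this gives

$$\|\Pi_{a(w)}w\|\le(2/\kappa+\zeta)\|w\|\le\|w\|/40. \tag{8}$$

*Step 3: $\zeta\le H^{-5}$.* For $\mathcal T$ this follows from Step 2. For $\mathcal T'$, Step 2 gives only $\zeta\le5/(\kappa^4|V|)$, and we improve the bound using T5.

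Let $\|w\|=1$, $a=a(w)$ and $c\ne a$. Take $w'\ne0$ orthogonal to the directions of $a$ and $c$. Let $w_i$ and $w'_j$ be coordinates of largest modulus, and scale $w'$ so that $\kappa w'_j=-w_i$. Then $\|w'\|\le\sqrt3/\kappa$. By (8), the label $b=a(w')$ differs from $a$ and $c$.

In $\xi=g(w)-g(w')$, let $X_1$ be coordinate $i$ of block $a$, let $X_2$ be coordinate $j$ of block $b$, and let $X_3$ be any coordinate of block $c$. By (7),

$$m:=|X_1+\kappa X_2|\in[1,3],\qquad |X_1-\kappa X_2|\le4\kappa\zeta,\qquad |X_3|\le2\zeta.$$

For one choice of sign, T5 and (5) give

$$m\le(1+\tau)(m-|X_3|+16\kappa^2\zeta^2)+4\tau.$$

Thus $|X_3|\le16\kappa^2\zeta^2+7\tau$. Also $\|g_c(w')\|\le e^*/8$, by (6) and the definition of $e^*$. Taking the supremum over $w$ and $c$ gives

$$e^*\le e^*/4+64\kappa^2\zeta^2+28\tau.$$

Therefore $\zeta\le360\kappa^2|V|\zeta^2+460|V|\tau$. The first term on the right is at most $\zeta/2$, so $\zeta\le920|V|\tau\le H^{-5}$.

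*Step 4: the labels give a weak solution.* Let $\chi(w)$ be the color of $a(w)$. Suppose a rule fails at a unit vector $w$. By (8) and the angle condition, the labels $a=a(w)$ and $b=a(Mw)$ differ. For $\xi=(f(w)-f(Mw))/t_H$, inequality (7) gives

$$\|\xi_a-w\|\le2H^{-4},\qquad \|\xi_b+Mw\|\le2H^{-4}.$$

Apply (5) to T3 and divide by $|t_H|$. The left side exceeds $0.99$. The right side is at most $\frac12+H^{-3}+4/H+4\tau H<0.6$, a contradiction.

Finally, suppose that $\|w\|=1$, $\|w-w'\|\le\delta<1$, and the colors of $w,w'$ are not adjacent. Then T4, (5) and (7), with $R=2$, give

$$1-4\zeta\le\delta/|t_2|+\kappa(\delta+8\zeta)+8\tau.$$

By (4) and (6), $|t_2|\ge\sqrt{1-\gamma}/(4\kappa)$. The displayed inequality therefore fails for a sufficiently small $\delta$ independent of $w$. Hence $\chi$ is coherent.

**Proof of (i).** Suppose a linear strategy has gain less than $1$. Then $f$ is continuous, and its largest block is unique by (7). So $a(w)$ is constant on the connected set $\mathbb R^3\setminus\{0\}$. This contradicts (8). ∎

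## IV. Approximating the Value of the Game

**Theorem 2.**

*(i) Given a team and rationals $0<\gamma_1<\gamma_2$, one can distinguish $\gamma^\star<\gamma_1$ from $\gamma^\star>\gamma_2$ in space $2^{\rm poly}$.*

*(ii) For every constant $\kappa>1$, it is EXPSPACE-hard to distinguish $\gamma^\star=1$ from $\gamma^\star\le1/\kappa$. This holds for two-stage teams with $w\in\mathbb R^3$ and $\gamma_{\rm lin}=1$.*

*Proof.* (i) Let $\gamma_0=(\gamma_1+\gamma_2)/2$. By (2), we can compute an integer $c\le2^{\rm poly}$ such that $\|\mu_i(y_i)\|\le c\|y_i\|$ whenever $\gamma(\mu)\le\gamma_2$.

Consider the cone of points $z=(w,y,u)$ with $\|u_i\|\le4c\|y_i\|$ for all $i$. Put $v=y-Du-Ew$. Induction along the order of play gives $\|z\|\le2^{\rm poly}\|(w,v)\|$ on this cone. We can thus compute $\eta=2^{-\rm poly}$ with the following property. Between nonzero points $z,z'$ of the cone with $\|z-z'\|\le\eta\|z\|$, the ratio $L/(\|w\|^2+\|v\|^2)$ changes by less than $(\gamma_2-\gamma_1)/2$.

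Take a dyadic mesh $h=2^{-\rm poly}$ and an integer $m={\rm poly}$, with $h$ and $2^{-m}$ sufficiently small compared with $\eta/c$ and the reciprocal of the total dimension. Let $F_i$ consist of the measurement vectors of player $i$ with entries in $h\mathbb Z$ and maximum norm in $[1,2)$.

A *table* assigns to each player $i$ and each $y_i\in F_i$ a decision with entries in $h\mathbb Z$ and norm at most $2c\|y_i\|$. It takes $2^{\rm poly}$ bits. A sequence of tables $(T_k)_{k\in\mathbb Z}$ prescribes the decision $2^kT_k(y_i)$ at $2^ky_i$, and the decision $0$ at $0$.

Call the sequence *admissible* if (1) holds with $\gamma_0$ for every $w$ and every tuple of these measurements whose nonzero members have exponents $k$ among $m$ consecutive integers. By homogeneity, this is one fixed condition on every $m$ consecutive tables. It can be checked in space $2^{\rm poly}$, since each tuple asks whether a rational quadratic polynomial in $w$ is nonpositive.

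If $\gamma^\star<\gamma_1$, rounding the decisions of a strategy of gain less than $\gamma_1$ gives an admissible sequence.

Conversely, take an admissible sequence. Let each player round a nonzero measurement to the nearest grid point and use the prescribed decision. In a resulting point $z$, replace the measurements by their rounded values. Then set $(y_i,u_i)=0$ whenever its exponent is at least $m$ below the largest one. This moves $z$ by at most $\eta\|z\|$, to a point covered by admissibility. Hence $\gamma^\star\le\gamma_2$.

An admissible sequence exists exactly when the overlap graph on admissible windows of $m$ tables has a cycle. Its vertices take $2^{\rm poly}$ bits, so a cycle can be found nondeterministically in that space. Savitch's theorem [17] removes the nondeterminism at the price of squaring the space.

(ii) We may assume that $\kappa\ge100$ is an integer. We reduce from a tiling problem.

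Let $T$ be a finite set of tiles, with horizontal and vertical matching relations and subsets $T_L,T_R$. Assume that vertically matching tiles are either both in $T_R$ or both outside it. A *strip* is a matching arrangement $\{0,\dots,m\}\times\mathbb Z\to T$ in which column $0$ lies in $T_L$, and a tile lies in $T_R$ exactly when it is in column $m$. Given also $n$ in binary, it is EXPSPACE-hard to distinguish the following cases:

- there is a strip with $m<n$;
- there is no strip of any width.

To see this, fix an input to a deterministic one-tape machine that halts within exponential space and idles after halting. Let each row carry a configuration on one track and a binary counter on another. The usual encoding [15] enforces the following with polynomially many tiles. The counter increases by one in each row. If it does not overflow, the machine advances one step, and its head may not leave the strip. An overflow is signaled along the whole row. In that case any head in the row must be accepting, and the next row must hold the initial configuration.

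In any strip, an accepting computation lies between two consecutive overflows. Conversely, an accepting computation gives a strip of exponential width. This proves the hardness of the tiling problem.

*The coloring problem.* A color has three layers, indexed modulo $3$. Each layer holds a tile or is blank. All colors are adjacent. Put

$$\alpha=\frac{w_3}{w_1+w_2},\qquad h=\log_4|w_1+w_2|,\qquad Gw=\Big(w_1,\,w_2,\,w_3+\frac{w_1+w_2}n\Big).$$

Impose the following conditions for $w$ in each of the planes $w_1=0$ and $w_2=0$.

- **R1.** At $\alpha=0$, some layer is nonblank and all nonblank layers lie in $T_L$. At $\alpha=1$, all layers are blank.
- **R2.** If a layer at $w$ holds a tile outside $T_R$, the same layer at $JGw$ holds a matching right neighbor.
- **R3.** Suppose layer $l$ at $w$ and layer $l'$ at $2Jw$ hold tiles. If $l=l'$, they are equal. Otherwise the second is a matching upper neighbor of the first.
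- **R4.** No layer is nonblank at both $w$ and $8Jw$.

Each condition is a list of forbidden color pairs. For R1 we use $M=J$ and let the second color be arbitrary. Take $\rho=10^{-4}n^{-2}$ and $P=(2\kappa/\rho)\Pi_Z$, where $Z$ is the relevant plane or line. The domain then contains $Z$, and the enlarged domain consists of the points within $\rho\|w\|$ of $Z$. The problem has polynomial size.

*A weak solution gives a strip.* Consider the points

$$w_{i,k}=2^kJ^{i+k}(1,0,i/n),\qquad 0\le i\le n,\quad k\in\mathbb Z.$$

The maps $JG$, $2J$ and $8J$ increase $(i,k)$ by $(1,0)$, $(0,1)$ and $(0,3)$. All angles involved are at least $60^\circ$, so the rules apply.

For each $k$, choose a layer $l_k$ that is nonblank at $w_{0,k}$. By R1 and R2, this layer spells a matching row from $T_L$ to $T_R$, ending before $i=n$. By R3, consecutive rows have the same length. They are equal if $l_k=l_{k+1}$, and they match vertically otherwise. By R4, $l_k\ne l_{k+3}$. Keeping one row from each run of equal layers therefore gives a strip.

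*A strip with $m<n$ gives a strong solution.* Put its tile $(i,j)$ in layer $j\bmod3$ at all points satisfying

$$|n\alpha-i|<\frac1{10}+\frac i{10n},\qquad |h-j|<\frac6{10}+\frac i{10n}.$$

Leave everything else blank. Regions belonging to the same layer are disjoint, and R1 holds on its enlarged domains.

A violation of R2, R3 or R4 requires a nonblank $w$ in an enlarged domain. Such a point satisfies $\|w\|\le2|w_1+w_2|$. Replacing $Mw$ by $w'$ then changes $n\alpha$ and $h$ by less than $1/(100n)$.

Thus R2 holds, because the bounds for column $i+1$ exceed those for column $i$ by $1/(10n)$. In R3 and R4, the two tiles belong to the same column. Their row indices satisfy $|j'-j-\frac12|<\frac32$ in R3 and $|j'-j-\frac32|<\frac32$ in R4. So $j'-j\in\{0,1\}$ in the first case and $j'-j\in\{1,2\}$ in the second, as required.

By Theorem 1, the team $\mathcal T$ has $\gamma^\star\le1/\kappa$ if there is a strip with $m<n$, and $\gamma^\star=1$ if there is no strip. ∎

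## V. Deciding Whether Linear Decisions Are Optimal

Theorem 2 shows that the value is computable to any precision. Its exact equality with the linear value is nevertheless undecidable, even when only the matrix entries vary.

**Theorem 3.** *Let $\mathcal H\subset\mathbb N$ be recursively enumerable. There is a computable sequence of two-stage teams, indexed by $n\ge3$, with the following properties.*

*(i) All teams have the same number of players and the same dimensions, with $w\in\mathbb R^3$ and $\gamma_{\rm lin}=1$.*

*(ii) Linear decisions are optimal in team $n$ if and only if $n\notin\mathcal H$.*

*Proof.* We begin with a standard construction in group theory. In

$$\langle a,b,c\mid [a^{-n}ba^n,c]=1\ \ (n\in\mathcal H)\rangle,$$

Britton's lemma [18, Ch. IV] shows that a word in $a,b$ commutes with $c$ exactly when it belongs to the subgroup generated by the $a^{-n}ba^n$ with $n\in\mathcal H$. The conjugates $a^{-n}ba^n$, $n\in\mathbb Z$, are freely independent. Hence

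$$[a^{-n}ba^n,c]=1\iff n\in\mathcal H. \tag{9}$$

Every finitely generated, recursively presented group embeds in a finitely presented group [16]. So (9) holds in the fundamental group of some compact polyhedron $X\subset\mathbb R^d$, with base point $x_0$.

Scale $X$ so that its $5$-neighborhood retracts onto it, and choose a finite $1$-dense subset $\mathcal X\subset X$. Represent $a,b,c$ by based loops $\ell_a,\ell_b,\ell_c:\mathbb R/\mathbb Z\to X$, with $\ell_c=x_0$ on $[-0.1,0.1]$.

Take $\kappa=100$ and a large integer $m$, independent of $n$. The constants in $O(\cdot)$ below are absolute. Put

$$\lambda=1+1/m,\qquad q=\lambda^m\in[2,3],\qquad \sigma=q^{-n-1},\qquad \rho=\sigma/(m^2n).$$

*The boundary loop.* Identify the line through $(1-\beta,\beta,\alpha)$ with the point $(\beta,\alpha)$ of the plane. Let $\Omega=[0,1]\times[-1,1]$. Define a continuous map $h$ on the $0.1$-neighborhood of $\partial\Omega$ as follows. Near the horizontal sides, $h=\ell_c(\beta)$. Near the vertical sides,

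$$h=\begin{cases}\ell_b\big((\alpha+\sigma)/(2\sigma)\big),&|\alpha|\le\sigma,\\ \ell_a(\log_q|\alpha|),&\sigma\le|\alpha|\le q^{-1},\\ x_0,&|\alpha|\ge q^{-1}.\end{cases}$$

Each vertical side spells $a^{-n}ba^n$. By (9), the loop $h|_{\partial\Omega}$ is contractible exactly when $n\in\mathcal H$.

*The coloring problem.* A color is a pair $(x,F)$ with $x\in\mathcal X$ and $F\subset\mathbb Z/m\mathbb Z$, subject to

$$\|x-\ell_a(k/m)\|\le2\quad\text{for all }k\in F. \tag{10}$$

Two colors are adjacent if their first components are at distance at most $3$.

A *cap* with rational center $z$ and small rational radius $\eta$ is the domain given by $P=\Pi_z/\eta$. Near $\Omega$, caps are comparable to discs, with absolute constants. To forbid a single color in a cap, we let the second color be arbitrary. For these rules we use $M=J$ on the vertical sides and $M=\mathrm{diag}(1,1,-1)$ on the horizontal sides, so that the angle condition holds there.

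There are three kinds of rules.

1. Cover the part of $\partial\Omega$ with $|\alpha|\ge q^{-2}$ by caps of a fixed small radius. Cover the part with $|\alpha|\le q\sigma$ by caps whose radius is a fixed small multiple of $\sigma$. Choose the radii so that $\|h-h(z)\|\le1$ on the enlarged cap with center $z$. In that cap, forbid $\|x-h(z)\|>2$.
2. Cover each of the four boundary segments with $q\sigma\le|\alpha|\le\lambda q\sigma$ by a cap of radius $O(\sigma/m)$. There require $0\in F$.
3. Cover the part of $\partial\Omega$ with $|\alpha|\le q^{-2}$ by fixed small caps whose enlargements lie in $\{|\alpha|\le1.1q^{-2}\}$. There use $M=J\,\mathrm{diag}(1,1,\lambda)$, and require that $k\in F(w)$ imply $k+1\in F(Mw)$.

Near the first part covered in rule 1, $h$ does not depend on $n$. Near the second, it is a fixed function of $\alpha/\sigma$, and we take centers from a fixed list of values of $\alpha/\sigma$. Hence only $\rho$ and the matrices $P$ depend on $n$, and they are computable. The teams $\mathcal T'$ of Theorem 1 thus satisfy (i).

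*A weak solution implies $n\in\mathcal H$.* By rules 2 and 3 and induction, $k\bmod m$ belongs to $F$ on all boundary segments

$$\lambda^kq\sigma\le|\alpha|\le\lambda^{k+1}q\sigma,\qquad 0\le k<m(n-2).$$

These cover the part of the boundary omitted in rule 1. For large $m$, (10) and rule 1 therefore give $\|x-h\|\le3$ on all of $\partial\Omega$.

Triangulate $\Omega$ finely and interpolate linearly the values $x(1-\beta,\beta,\alpha)$ at the vertices. By coherence, the resulting map stays within $3$ of $X$. On the boundary it stays within $4$ of $h$. Retracting this map and the straight-line homotopy to $h$ shows that the boundary loop is contractible.

*If $n\in\mathcal H$, there is a strong solution.* Use a contraction of the boundary loop to extend $h$ both inside and outside $\Omega$, with value $x_0$ outside a compact set. Assign $x_0$ also to the lines with $w_1+w_2=0$. This gives a continuous function on all lines through the origin. Let $x(w)$ be a nearest point of $\mathcal X$ to $h(w)$. Uniform continuity gives coherence, and rule 1 holds on the enlarged caps.

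Let $U_0$ be the union of the enlarged caps of rule 2. Let $U_{k+1}$ consist of the $w'$ such that $\|w'-Mw\|\le\rho\|w\|$ for some $w\in U_k$ in an enlarged cap of rule 3. Define

$$F(w)=\{k\bmod m:w\in U_k\}.$$

Rules 2 and 3 then hold in the strong sense, and it remains to check (10).

Each step perturbs $\beta$ and $\log_q|\alpha|$ by $O(\rho/\sigma)=O(1/(m^2n))$ from their values at $Mw$. By induction for $k\le mn$, the set $U_k$ lies within $O(\kappa/m)$ of the vertical sides and satisfies

$$\log_q|\alpha|=-n+k/m+O(\kappa/m).$$

For large $m$, this estimate and the restriction in rule 3 give $\sigma<|\alpha|<q^{-1}$ on $U_k$. In particular, $U_{mn}$ and all later sets are empty. On $U_k$ we have $h=\ell_a(k/m+O(\kappa/m))$. Uniform continuity of $\ell_a$ now gives (10), for a sufficiently large $m$ independent of $n$.

Statement (ii) follows from Theorem 1. ∎

Take $\mathcal H$ to be the halting set. The first-order theory of the real field is decidable [19]. So, for the size given by Theorem 3, no formula of that theory characterizes linear optimality. This excludes every finite system of polynomial or matrix inequalities with rational coefficients, even with auxiliary variables.

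The same decidability result lets us test $\gamma_{\rm lin}\ge r$ for rational $r$. Together with Theorem 2(i), it shows that $\gamma^\star<\gamma_{\rm lin}$ is a recursively enumerable property. Failure of linear optimality is therefore exactly as hard as the halting problem.

## VI. Linear Quadratic Control with Information Constraints

The lower bounds carry over to decentralized $\mathcal H_\infty$ control with unlimited memory. Given a two-stage team, consider a time-invariant plant whose state stores $(w(k),u_1(k))$ for one step. For $k\ge0$, let

$$y_1(k)=E_1w(k)+v_1(k),\qquad y_j(k+1)=D_{j1}u_1(k)+E_jw(k)+v_j(k+1)\quad(j\ge2).$$

The cost is $\sum_{k\ge0}L(w(k),u_1(k),u_2(k+1),\dots,u_N(k+1))$. Each controller may use its entire measurement history.

Repeating a static strategy achieves its static gain. Conversely, nature may disturb only the first round, and all later costs are nonnegative. The optimal squared induced $\ell_2$ norm is thus $\gamma^\star$, and its linear counterpart is $\gamma_{\rm lin}$. Theorems 2(ii) and 3 therefore hold for stable plants with finite impulse response.

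**Example 1.** In the proof of Theorem 2, take a machine that visits $2^s$ cells and then accepts. The team has size polynomial in $s$, and $\gamma^\star\le1/\kappa$. Suppose a strategy beats linear decisions and satisfies $\mu_1(4^ry)=4^r\mu_1(y)$ for a positive integer $r$. Its coloring gives a strip with a vertical period of at most $2r$. The counter forces $2r\ge2^{2^s}$. In particular, no positively homogeneous strategy improves on doing nothing when $s\ge1$.

**Example 2.** In Theorem 3, let $\mathcal H$ be the halting set, and let $n$ index a program that searches for a contradiction in ZFC. Linear decisions are optimal in the resulting team if and only if ZFC is consistent.

## VII. Conclusions

Without the weight assumption of [1], the worst-case criterion does not make signaling tractable. Approximating the value is EXPSPACE-complete, and optimality of linear decisions is undecidable at a fixed problem size.

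The teams constructed here have many players and lie far outside that assumption. We have not determined how few players suffice, or whether the hardness persists when $\gamma^\star/\bar\gamma$ is close to one.
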